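# PINNED AVERAGING: IMPROVING ON THE EXACT AVERAGE IN MONTE CARLO REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An outcome-sampling solver for a zero-sum game returns an average of its iterates, and recent work accumulates that average with no sampling error. We ask whether removing the sampling error helps, and find that keeping the right part of it is better. The *pinned average* replaces each iterate, along the opponent's playthrough, by the actions sampled there. It needs one table and touches only sampled paths during training. Suppose the player's sampling law is tilted once by a Gaussian vector of scale $\delta$; for exponential weights this is a random initial table. Then, in every game with $d$ sequences and at every horizon $T$, the expected exploitability of the pinned average is at most that of the exact average plus $d/(\delta T)$. In matrix games Rao–Blackwellization runs backwards: up to a term of this order, the sampled average is a conditional expectation of the exact one. For exponential weights in games satisfying a separation condition, pinning removes a constant fraction of the mean squared exploitability. Two results on matching pennies need no tilt. With optimism, pinning improves the rate from $\Theta(T^{-1/2})$ to $O(\log T/T)$. With OpenSpiel's unmodified regret updates, it gains a constant factor on average over horizons.

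## 1 INTRODUCTION

Large imperfect-information games are solved by self-play, and the guarantee of self-play concerns an average. Monte Carlo counterfactual regret minimization (MCCFR) sees one playthrough per player and iteration, so its implementations have estimated that average from the visited information sets (Lanctot et al., 2009; Lanctot, 2013). Anonymous (2027) shows that estimation is unnecessary. A recurrence on the player's own tree gives the exact reach-weighted average at almost no cost, and that paper recommends it as the default.

This makes it worth asking whether the exact average is the right target. The usual argument says that it is: exploitability is convex, so adding independent centred noise to a strategy cannot help. But the sampling noise is not independent of the run. If a player happens to bluff too often, the opponent learns to call, and the player's later strategies bluff too little. The two errors cancel in a record of the sampled actions. The exact average keeps only the second.

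A playthrough reveals a single path, so counting actions does not directly give an estimate of a whole strategy. We use the sampled actions on the path and the current strategy everywhere else, and average the resulting strategies exactly.

- **A comparison that holds in every game.** The pinned sum minus the exact sum is the gradient of the log-likelihood of the run (Lemma 1). Integration by parts then compares the two averages under every convex Lipschitz loss (Theorem 1).
- **A strict gain at the same order of cost.** A variant of the exact recurrence computes the pinned average (Proposition 2). The gain is of the same order as the solver's whole error (Theorem 2).
- **Two solvers without a tilt.** On matching pennies, the two averages of one run can converge at different rates (Theorem 3), and the exact average also loses under OpenSpiel's regret updates (Theorem 4).

## 2 RELATED WORK

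**Exact and sampled averages.** The closest work is Anonymous (2027), whose predecessor recurrence Algorithm 1 adapts. It bounds the distance of a sampled rule from the exact average, and observes that closeness to that average and low exploitability are different goals. Stochastic regret minimization (Farina et al., 2020) and near-optimal fixed-sampling mirror descent (Fiegel et al., 2023) state their guarantees for the exact average. Grigoriadis & Khachiyan (1995), Hart & Mas-Colell (2000) and Pure CFR (Gibson, 2014) count sampled pure strategies. These works give upper bounds for one average or the other. We know of none that orders the two on the same run. Baselines (Schmid et al., 2019) and correlated chance sampling (Li et al., 2026) reduce noise by changing the feedback, whereas pinning changes the read-out.

**Conditioning in dependent samples.** In Markov chain Monte Carlo, replacing samples by conditional expectations can increase the variance (Geyer, 1995; Delmas & Jourdain, 2009). There the reversal is shown by examples; here it is a general inequality. Our proof combines Fisher's identity for incomplete data (see Louis, 1982) with Gaussian integration by parts (Stein, 1981), as in proofs of the van Trees inequality (Gill & Levit, 1995).

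**Learning dynamics.** Exponential weights over pure strategies can be run by a recursion on the tree (Farina et al., 2022). Section 5 uses the energy view of $2\times2$ games developed by Bailey & Piliouras (2019) and by Lazarsfeld et al. (2025), who prove constant regret there for optimistic fictitious play. Monotonicity of the norm of the positive regrets appears in Zhang et al. (2025).

## 3 BACKGROUND

**Games.** Consider a finite two-player zero-sum game with perfect recall and payoffs in $[-1,1]$, and fix a player $i$. The player has $d$ *sequences*: the empty sequence $\varnothing$ and the pairs $(I,a)$ of an information set and an action. Let $\mathrm{par}(I)$ be the last own sequence before $I$. A behavioral strategy $\sigma$ has *sequence form* $x=x(\sigma)\in\mathbb R^d$, given by
$$x(\varnothing)=1,\qquad x(I,a)=x(\mathrm{par}(I))\,\sigma(I,a).$$
A *plan* $s\in\{0,1\}^d$ is the sequence form of a pure strategy. Drawing an action from $\sigma$ independently at every set gives a random plan with law $\mu_\sigma$ and mean $x(\sigma)$.

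Against an opponent with sequence form $y$, the payoff is $\langle x,Uy\rangle$, where $Uy\in[-1,1]^d$. If $v$ is the player's value, the *exploitability* of $x$ is
$$e(x)=\max_b\big(v-\langle x,Ub\rangle\big),$$
with $b$ ranging over the opponent's plans. This function is convex and $\sqrt d$-Lipschitz on $\mathbb R^d$. The exploitability of a profile is the mean over the two players.

**The two averages.** In each iteration of outcome sampling, each player has an *own playthrough*, on which it explores and from which it learns. On the *opponent's playthrough* of iteration $t$, player $i$ samples from a strategy $\sigma^t$. Let $C_t$ consist of $\varnothing$ and the pairs $(I,a)$ that $i$ plays there.

The *pinned strategy* $\tilde\sigma^t$ plays $a$ with probability one at $I$ for each $(I,a)\in C_t$, and agrees with $\sigma^t$ elsewhere. The exact and pinned averages are
$$\bar x=\frac1T\sum_{t\le T}x(\sigma^t),\qquad \tilde x=\frac1T\sum_{t\le T}x(\tilde\sigma^t).$$
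Under alternating updates, $\bar x$ is the average computed by Anonymous (2027), up to a shift of one iteration for the player updated first. Write
$$\bar r_T=\big(\mathbb E\,e(\bar x)^2\big)^{1/2},\qquad \tilde r_T=\big(\mathbb E\,e(\tilde x)^2\big)^{1/2}.$$

**Tilted solvers.** For a strategy $\tau$ and $\theta\in\mathbb R^d$, define from the leaves upward
$$Z(I,a)=\tau(I,a)e^{\theta(I,a)}\prod_{J:\,\mathrm{par}(J)=(I,a)}Z(J),\qquad Z(I)=\sum_aZ(I,a).$$
The *tilt* of $\tau$ is $\tau^\theta(I,a)=Z(I,a)/Z(I)$. The factors $Z$ telescope, so
$$\mu_{\tau^\theta}(s)\propto\mu_\tau(s)e^{\langle\theta,s\rangle}.\tag{1}$$
Changing $\tau$ or $\theta$ along one path from the root changes $\tau^\theta$ only on that path.

Suppose a solver draws $\theta\sim N(0,\delta^2\,\mathrm{Id})$ once, with $\delta>0$. Its *record* $\omega$ lists all its other random outcomes: the playthroughs, and the opponent's independent tilt if there is one. We call the solver **$\delta$-tilted** if both conditions below hold.

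1. $\sigma^t=(\tau^t)^\theta$, where $\tau^t$ is determined by the record before that playthrough.
2. Given the record so far, the law of every other choice (chance, the opponent, own exploration) does not depend on $\theta$.

Here are three examples.

*The entropic solver.* Both players explore uniformly and update simultaneously. Player $i$'s estimate $\hat g_t\in\mathbb R^d$ vanishes except at its last sequence on its own playthrough. There it equals the payoff divided by the probability of $i$'s exploratory actions, so it is unbiased for $Uy_t$. The strategy $\sigma^t$ is the tilt of the uniform strategy by $\theta+\eta\sum_{k<t}\hat g_k$. Thus $\theta/\eta$ is just the initial table.

*Weighted regret matching.* In a matrix game, the procedure of Hart & Mas-Colell computes regrets $R$ from one realized action pair per round, and this pair serves as the playthrough for both players. Playing $\sigma(a)\propto e^{\theta(a)}R^+(a)$ makes it $\delta$-tilted. Its usual regret proof applies to the potential $\sum_ae^{\theta(a)}R^+(a)^2$.

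*MCCFR.* Compute tables and exploration from the untilted strategies, and tilt only when sampling on the opponent's playthrough. These sampling probabilities cancel in the opponent's importance weights, so $\theta$ enters no table. By (1), the tilt changes each expected payoff by at most $2\|\theta\|_1$, which is added to the bound on average regret.

## 4 WHAT PINNING GAINS

All proofs are in Appendix A.

### 4.1 THE TWO AVERAGES DIFFER BY A SCORE

Fix a record, and regard both averages as functions of $\theta$. Set
$$\Psi_0(\theta)=\sum_{t\le T}\log\sum_s\mu_{\tau^t}(s)e^{\langle\theta,s\rangle},\qquad
\Psi_1(\theta)=\sum_{t\le T}\log\sum_{s:\,s=1\text{ on }C_t}\mu_{\tau^t}(s)e^{\langle\theta,s\rangle}.$$

**Lemma 1 (Score).** *The functions $\Psi_0,\Psi_1$ are convex, with $\nabla\Psi_0=T\bar x$ and $\nabla\Psi_1=T\tilde x$. Given both players' tilts, the probability $P_\theta(\omega)$ of the record satisfies*
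$$\nabla_\theta\log P_\theta(\omega)=T(\tilde x-\bar x).$$

The gain from pinning is measured by the variance that the player's own randomization puts into the payoff:
$$V=\min_b\sum_{t\le T}\operatorname{Var}_{s\sim\mu_{\sigma^t}}\langle s,Ub\rangle .$$

**Theorem 1 (Comparison).** *For every game, every $\delta$-tilted solver, every $T$, and every convex $L$-Lipschitz $f:\mathbb R^d\to\mathbb R$,*
$$\mathbb Ef(\tilde x)\le\mathbb Ef(\bar x)+\frac{L\sqrt d}{\delta T}.\tag{2}$$
*In particular, $\mathbb Ee(\tilde x)\le\mathbb Ee(\bar x)+d/(\delta T)$. Moreover,*
$$\tilde r_T^2\le\bar r_T^2-\frac{\mathbb EV}{T^2}+\frac d{\delta T}(\bar r_T+\tilde r_T).\tag{3}$$

The theorem assumes neither a unique equilibrium nor convergence. Its slack is $o(T^{-1/2})$ whenever $\delta\sqrt T\to\infty$. For MCCFR, the choice $\delta=\log T/\sqrt T$ achieves this and costs a logarithmic factor in the regret bound. For the other two examples, a constant $\delta$ leaves the order of the regret bound unchanged.

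**Corollary 1 (Reversed conditioning).** *If $C_t$ always determines a whole plan, as in a matrix game, then $\tilde x$ is the empirical average of the sampled plans, and*
$$\mathbb E[\bar x\mid\omega]=\tilde x-\frac{\mathbb E[\theta\mid\omega]}{\delta^2T}.$$
*The last term has expected norm at most $\sqrt d/(\delta T)$.*

Within one iteration, the strategy is the conditional mean of the sample. Over the whole run the roles are exchanged. Some slack is nevertheless needed, because a solver that always plays an equilibrium cannot be improved.

**Proposition 1 (The order of the slack is sharp).** *In matching pennies, let every $\tau^t$ be uniform. There is an absolute constant $c>0$ such that, for $T^{-1/2}\le\delta\le1$,*
$$\mathbb Ee(\tilde x)\ge\mathbb Ee(\bar x)+\frac c{\delta T}.$$

### 4.2 THE PINNED AVERAGE IS ALSO A RECURRENCE

**Algorithm 1 (Pinned rule).** Keep a table $\hat S$ on the sequences, initially zero. Let $\sigma$ be the strategy in force.

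1. COUNT: directly after the opponent's playthrough $t$, add $1$ to $\hat S$ at every sequence of $C_t$.
2. SETTLE$(I)$: put $g=\hat S(\mathrm{par}(I))-\sum_a\hat S(I,a)$ and add $g\,\sigma(I,\cdot)$ to $\hat S(I,\cdot)$. Directly before updating $\sigma$, settle the sets of the own playthrough from the top down.
3. FINISH: settle every information set from the top down.

**Proposition 2 (Correctness).** *If each update changes $\sigma$ only on the own playthrough, then $\hat S=T\tilde x$ after* FINISH.

Restricting COUNT to $\varnothing$ recovers the exact rule of Anonymous (2027), with the row sum serving as its watermark. Pinning therefore adds one increment per sampled action.

### 4.3 THE GAIN SURVIVES A VANISHING TILT

Call a game *separating* for player $i$ if there is an optimal distribution $\mu^*$ over plans such that, for every opposing plan $b$, the payoff $\langle s,Ub\rangle$ is not constant on the support of $\mu^*$.

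A matrix game is separating for the row player if each column has distinct entries and no row is optimal. Kuhn poker is separating for player 2. If $b$ bets the jack or the king, then calling and folding the queen earn different amounts. Otherwise, bluffing and checking the jack do.

**Theorem 2 (Constant-factor gain).** *Run the entropic solver with $\eta=\eta_0/\sqrt T$ and with both tilts of scale $\delta\le1$. In every game, $\bar r_T^2\le C/T$. If the game is separating and $\delta\ge K/\sqrt T$, then*
$$\tilde r_T^2\le\bar r_T^2-\frac cT\le\Big(1-\frac cC\Big)\bar r_T^2 .$$
*The constants $c,C,K>0$ depend only on the game and on $\eta_0>0$.*

At $\delta=K/\sqrt T$, the entries of the initial table have a scale independent of $T$, and the initial strategy tends to the uniform one. The relative gain remains bounded away from zero.

## 5 SOLVERS WITHOUT A TILT

In matching pennies, the players choose $a,b\in\{\pm1\}$ without seeing each other's choice, and player 1 receives $ab$. A strategy with mean action $m$ has exploitability $|m|$.

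The *optimistic* entropic solver counts its latest estimate twice (Rakhlin & Sridharan, 2013). That is, $\sigma^{t+1}$ is the tilt of the uniform strategy by $\theta+\eta(\hat g_t+\sum_{k\le t}\hat g_k)$.

**Theorem 3 (Different rates).** *Fix any $\eta>0$ and $\delta\ge0$. For the optimistic entropic solver on matching pennies,*
$$\tilde r_T=O\Big(\frac{\log T}T\Big),\qquad \bar r_T=\Theta\Big(\frac1{\sqrt T}\Big).$$

Thus the ratio between the two errors is unbounded on a fixed game.

The last result concerns the solver studied by Anonymous (2027): OpenSpiel's outcome-sampling MCCFR, with regret matching, zero initial regrets, alternating updates, and exploring policy $\sigma'=\varepsilon\,\mathrm{Unif}+(1-\varepsilon)\sigma$.

**Theorem 4 (Unmodified MCCFR).** *Fix $\varepsilon\in(0,1]$ and consider the player updated second in matching pennies. There is $c>0$ such that, for all large $n$,*
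$$\sum_{T\le n}T^2\tilde r_T^2\le(1-c)\sum_{T\le n}T^2\bar r_T^2 .$$

The proof shows that the regret tables cycle too quickly to remain correlated with the accumulated sampling error.

## 6 CONCLUSION

The exact average is cheap, but it is not the best read-out at its cost. A solver reacts to the actions it samples, and the pinned average keeps those actions together with the reaction. For tilted solvers this is never worse, up to a slack whose order in $\delta$ and $T$ is sharp, and it can be better at leading order.

The comparisons are between two read-outs of the same run. The constant in Theorem 2 depends on the game and may be small, and we have not measured it on benchmarks. For untilted MCCFR we prove a gain only in matching pennies. Other games remain open.

## A PROOFS

The constants $c,C>0$ may change from line to line and never depend on the horizon.

**Proof of Lemma 1.** Each summand of $\Psi_0$ or $\Psi_1$ is a log-partition function, so its gradient is a mean and its Hessian is a covariance matrix. By (1), the law in question is $\mu_{\sigma^t}$ for $\Psi_0$. For $\Psi_1$ it is $\mu_{\sigma^t}$ conditioned on $s=1$ on $C_t$.

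The set $C_t$ is closed under predecessors. Hence this event says exactly that the independent draws at the visited sets equal the sampled actions. The conditional law is therefore $\mu_{\tilde\sigma^t}$, and the event has probability $\prod_{(I,a)\in C_t}\sigma^t(I,a)$.

By the definition of a tilted solver, these products are the only factors of $P_\theta(\omega)$ that depend on $\theta$. So $P_\theta(\omega)=k(\omega)\exp(\Psi_1-\Psi_0)$ for some $k(\omega)$ free of $\theta$. ∎

**Proof of Theorem 1.** Condition on the opponent's tilt, which leaves finitely many possible records. For $\lambda\in[0,1]$ put
$$x_\lambda=(1-\lambda)\bar x+\lambda\tilde x,\qquad \Gamma_\lambda=(1-\lambda)\nabla^2\Psi_0+\lambda\nabla^2\Psi_1 .$$
By Lemma 1, the Jacobian of $x_\lambda$ in $\theta$ is $\Gamma_\lambda/T$, and $\Gamma_\lambda\succeq(1-\lambda)\Gamma_0\succeq0$. For smooth $F$, the same lemma gives
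$$F(\tilde x)-F(\bar x)=\frac1T\int_0^1\big\langle\nabla F(x_\lambda),\nabla_\theta\log P_\theta(\omega)\big\rangle\,d\lambda .$$

Let $\gamma$ be the density of $\theta$, so that $\nabla\gamma=-\theta\gamma/\delta^2$. For a bounded vector field $w(\theta,\omega)$ with bounded derivatives, integration by parts yields
$$\mathbb E\langle w,\nabla\log P_\theta\rangle=\sum_\omega\int\langle w,\nabla P_\theta(\omega)\rangle\gamma\,d\theta=-\mathbb E\operatorname{div}_\theta w+\delta^{-2}\,\mathbb E\langle w,\theta\rangle .$$
Take $w=\nabla F(x_\lambda)$ and remove the conditioning. This gives the identity
$$\mathbb EF(\bar x)-\mathbb EF(\tilde x)=\int_0^1\mathbb E\left[\frac{\operatorname{tr}\big(\nabla^2F(x_\lambda)\Gamma_\lambda\big)}{T^2}-\frac{\langle\nabla F(x_\lambda),\theta\rangle}{\delta^2T}\right]d\lambda.\tag{4}$$

For (2), let $F$ be a mollification of $f$. It is convex and $L$-Lipschitz. The trace in (4) is then nonnegative, and $\mathbb E\|\theta\|\le\delta\sqrt d$ bounds the second term. Let the radius of mollification tend to zero.

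For (3), fix $\kappa>0$. Let $F$ be the mollification, at radius $\kappa/(2\sqrt d)$, of the convex function $F_0=\max(e+\kappa,0)^2$. Within that radius of any strategy we have $e+\kappa>0$. There $F_0$ is piecewise quadratic, with Hessian $2(Ub)(Ub)^\top$ on the piece where $b$ is a best response. By convexity, the singular part of its distributional Hessian is positive semidefinite. Since $(Ub)^\top\Gamma_0(Ub)\ge V$ for every $b$,
$$\operatorname{tr}\big(\nabla^2F(x_\lambda)\Gamma_\lambda\big)\ge2(1-\lambda)V .$$
Also,
$$\|\nabla F(x_\lambda)\|\le2\sqrt d\,\big((1-\lambda)e(\bar x)+\lambda e(\tilde x)+2\kappa\big).$$
Insert both bounds in (4), integrate over $\lambda$, and let $\kappa\to0$:
$$\bar r_T^2-\tilde r_T^2\ge\frac{\mathbb EV}{T^2}-\frac{\sqrt d}{\delta^2T}\,\mathbb E\big[(e(\bar x)+e(\tilde x))\|\theta\|\big].$$
Cauchy–Schwarz gives (3). ∎

**Proof of Corollary 1.** For each record, $\int\nabla(P_\theta(\omega)\gamma)\,d\theta=0$. By Lemma 1, this says that $\mathbb E[T(\tilde x-\bar x)-\theta/\delta^2\mid\omega]=0$. Under the hypothesis, $\tilde x$ is a function of $\omega$. The norm bound follows from Jensen's inequality. ∎

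**Proof of Proposition 1.** The exact average has mean action $p=\tanh\vartheta$, where $\vartheta\sim N(0,\delta^2/2)$. Given $p$, the pinned mean action $\hat p$ is an average of $T$ independent signs of mean $p$. Thus $\mathbb E[|\hat p|\mid p]\ge|p|$ always.

If $|p|\le T^{-1/2}$, then $\hat p$ has second moment at least $1/T$ and fourth moment at most $C/T^2$. Hölder's inequality gives $\mathbb E[|\hat p|\mid p]\ge c_0/\sqrt T$ for some $c_0\in(0,1]$. The event $|p|\le c_0/(2\sqrt T)$ has probability at least $c/(\delta\sqrt T)$, and on it the excess is at least $c_0/(2\sqrt T)$. ∎

**Proof of Proposition 2.** Let $\Phi$ be the table that FINISH would return from the current state. Then $\Phi(\varnothing)=\hat S(\varnothing)$, and
$$\Phi(I,a)=\hat S(I,a)+\Big[\Phi(\mathrm{par}(I))-\sum_{a'}\hat S(I,a')\Big]\sigma(I,a).\tag{5}$$
Adding a multiple of $\sigma(I,\cdot)$ to row $I$ leaves (5) unchanged, so SETTLE preserves $\Phi$. After a path is settled from the top, the bracket vanishes at each of its sets. Changing $\sigma$ on that path therefore also preserves $\Phi$.

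Finally, $\Phi$ is linear in $\hat S$. When $\hat S$ is the indicator of $C_t$, (5) is the recursion that defines $x(\tilde\sigma^t)$. Hence COUNT adds $x(\tilde\sigma^t)$ to $\Phi$. ∎

**Proof of Theorem 2.** Let $\mu_t,\nu_t$ be the players' laws over plans, with means $x_t,y_t$, and let $\theta'$ be the opponent's tilt. The estimates are bounded. For any law $\mu$ with mean $x$, Hoeffding's lemma gives
$$\mathrm{KL}(\mu\|\mu_{t+1})-\mathrm{KL}(\mu\|\mu_t)=\log\mathbb E_{s\sim\mu_t}e^{\eta\langle s,\hat g_t\rangle}-\eta\langle x,\hat g_t\rangle\le\eta\langle x_t-x,\hat g_t\rangle+C\eta^2 .$$
Add the opponent's inequality for a law $\nu$ with mean $y$, and sum over $t\le n$.

Replacing the estimates by their conditional means leaves a martingale with bounded increments that is affine in $(x,y)$. Let $\Xi$ be its largest absolute value over $n\le T$ and over the finitely many pairs of plans. Doob's inequality gives $\mathbb E\Xi^2\le CT$. Simultaneously for all $n\le T$ and all $\mu,\nu$,
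$$\mathrm{KL}(\mu\|\mu_{n+1})+\mathrm{KL}(\nu\|\nu_{n+1})+\eta\sum_{t\le n}\big(\langle x,Uy_t\rangle-\langle x_t,Uy\rangle\big)\le\Lambda,\tag{6}$$
where $\Lambda=C(1+\|\theta\|_1+\|\theta'\|_1)+\eta\Xi$ satisfies $\mathbb E\Lambda^2\le C$.

Take $n=T$, with $x$ optimal and $y$ a best response to $\bar x$. Then $\eta Te(\bar x)\le\Lambda$, so $\bar r_T^2\le C/T$.

Next take $\mu=\mu^*$ and $\nu$ optimal. The sum in (6) is nonnegative, so $\mathrm{KL}(\mu^*\|\mu_t)\le\Lambda$ for all $t\le T$. With probability at least $1/2$ we have $\Lambda\le C$, and then every $\mu_t$ gives mass at least $c$ to each plan in the support of $\mu^*$. In a separating game, every variance in the definition of $V$ is then at least a positive constant. Thus $\mathbb EV\ge c_1T$, with $c_1$ independent of $\delta$.

Dropping $V$ from (3) gives $\tilde r_T\le\bar r_T+d/(\delta T)$. For $\delta\ge K/\sqrt T$ and $K\ge1$, the last term of (3) is therefore at most $C/(KT)$. Choose $K$ so that this is at most $c_1/(2T)$. ∎

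**Proof of Theorem 3.** By symmetry we treat player 1. Let $a_t,b_t$ be the actions that players 1 and 2 sample on each other's playthroughs, and let $A_t,B_t$ be their partial sums. Uniform exploration gives $\hat g_t(+)-\hat g_t(-)=2b_t$ for player 1, and $-2a_t$ for player 2.

Put $P_t=\vartheta_1+\eta B_t$ and $Q_t=\vartheta_2-\eta A_t$, where $\vartheta_i$ is half the difference between player $i$'s two tilt coordinates. For $t\ge1$, given the tilts and the past, the next two actions are independent with means
$$\alpha_t=\tanh(P_t+\eta b_t),\qquad\beta_t=\tanh(Q_t-\eta a_t).$$
Write $\mathbb E_t$ for this conditional expectation.

*Step 1: an energy with negative drift.* Let $h=\log\cosh$, and put
$$f_t=h''(P_t),\quad g_t=h''(Q_t),\quad I_t=\mathbf 1[a_tP_t\le0],\quad J_t=\mathbf 1[b_tQ_t\le0].$$
Since $h''(u)\asymp e^{-2|u|}$, a bounded shift of the argument changes $h''$ by a bounded factor. If $|P_t|>\eta$, then $P_{t+1}$ has the sign of $P_t$, and $a_{t+1}$ has the opposite sign with probability at most $Cf_t$. If $|P_t|\le\eta$, then $f_t\ge c$. In both cases,
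$$\mathbb E_tI_{t+1}\le Cf_t,\qquad\mathbb P_t(a_{t+1}\ne a_t)\le I_t+Cf_t.\tag{7}$$
The same bounds hold with $J,b,g$ in place of $I,a,f$.

Taylor expansion at $P_{t+1}$ shows that $h(P_{t+1})-h(P_t)$ equals $\eta b_{t+1}h'(P_{t+1})$ minus a term in $[cf_t,Cf_t]$. Moreover, $h'(P_{t+1})$ equals $\alpha_t$ if $b_{t+1}=b_t$, and is within $Cf_t$ of $\alpha_t$ otherwise. Treating $Q$ in the same way, the increment of $h(P)+h(Q)$ is
$$\eta(b_{t+1}\alpha_t-a_{t+1}\beta_t)+\Delta_t,$$
where $|\Delta_t|\le C(f_t+g_t)$ and, for some constant $C_1$,
$$\Delta_t\le-c(f_t+g_t)+C_1\big(f_t\mathbf 1[b_{t+1}\ne b_t]+g_t\mathbf 1[a_{t+1}\ne a_t]\big).$$
The term $b_{t+1}\alpha_t-a_{t+1}\beta_t$ has conditional mean zero. Its variance is $\alpha_t^2(1-\beta_t^2)+\beta_t^2(1-\alpha_t^2)\le C(f_t+g_t)$.

Define $H_t=h(P_t)+h(Q_t)+C_1(f_tJ_t+g_tI_t)$. Its increments are bounded, and (7) gives
$$\mathbb E_t[H_{t+1}-H_t]\le-c(f_t+g_t)+Cf_tg_t,\qquad\mathbb E_t(H_{t+1}-H_t)^2\le C(f_t+g_t).$$

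*Step 2: the pinned average.* For a small fixed $\kappa>0$, these bounds imply
$$\mathbb E_te^{\kappa(H_{t+1}-H_t)}-1\le-c(f_t+g_t)+Cf_tg_t .$$
The right side is at most $-cf_t/2$ unless $f_t$ and $g_t$ both exceed a positive constant, in which case $H_t\le C$. Hence
$$\mathbb E_te^{\kappa H_{t+1}}-e^{\kappa H_t}\le-cf_te^{\kappa H_t}+Cf_t .$$
Since $\mathbb Ee^{\kappa H_1}<\infty$, summing over $1\le t<T$ gives
$$\mathbb Ee^{\kappa H_T}+c\sum_t\mathbb E[f_te^{\kappa H_t}]\le C+C\sum_t\mathbb Ef_t\le CT.\tag{8}$$
Thus $\mathbb EH_T^2=O(\log^2T)$. As $|Q_T|\le H_T+\log2$, we obtain $T^2\tilde r_T^2=\mathbb EA_T^2=O(\log^2T)$.

*Step 3: the exact average.* The process $Q$ moves by $\eta$ at each step and reverses direction exactly when $a$ changes. Therefore
$$\eta T\le|Q_0|+|Q_T|+2\sum_{1\le t<T}|Q_t|\,\mathbf 1[a_{t+1}\ne a_t].$$
For $t\ge2$, the two bounds in (7) show that the $t$-th summand has expectation at most $C\,\mathbb E[f_{t-1}e^{\kappa H_{t-1}}+f_te^{\kappa H_t}]$. By (8), $\eta T\le O(\log T)+C\sum_t\mathbb Ef_t$.

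The difference between $A_T$ and the exact sum of mean actions is a martingale with conditional variances $1-\alpha_t^2\asymp f_t$. Its $L^2$ norm is therefore $\Theta(\sqrt T)$. The $L^2$ norm of $A_T$ is $O(\log T)$, so $T\bar r_T=\Theta(\sqrt T)$. ∎

**The regret tables in Theorem 4.** Let $p_t,q_t$ be the mean actions of players 1 and 2 after iteration $t$, with $p_0=q_0=0$.

On player 1's playthrough, player 2 samples $b_t$ with mean $q_{t-1}$, and player 1 independently samples $a'_t\sim\sigma_1'$. The solver adds $(\mathbf 1[a=a_t']-\sigma_1(a_t'))\,a_t'b_t/\sigma_1'(a_t')$ to $R_1(a)$. Equivalently,
$$R_1\mathrel{+}=\xi_t\big(\sigma_1(-),-\sigma_1(+)\big),\qquad\xi_t=b_t/\sigma_1'(a_t').$$
Player 2's update follows. It has the same form with $\zeta_t=-a_t/\sigma_2'(b_t')$, where $a_t$ has mean $p_t$ and $b_t'\sim\sigma_2'$. Both $|\xi_t|$ and $|\zeta_t|$ lie in $[1,2/\varepsilon]$. The sequences $\xi_t-2q_{t-1}$ and $\zeta_t+2p_t$ are martingale differences.

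For either table, put
$$D=R(+)-R(-),\qquad\Sigma=R(+)+R(-),\qquad\rho=\|R^+\|_2 .$$

**Lemma 2 (Two-action regret matching).** *The following hold surely for player 1's table, and likewise for player 2's.*

1. *$\rho_t$ is nondecreasing. For $t\ge1$, we have $1/2\le\rho_t\le C\sqrt t$ and $|p_t-p_{t-1}|\le C/\rho_t$.*
2. *A step from $|p|\le3/4$ increases $\rho^2$ by at least $c$.*
3. *$\sum_{t\le n}|p_t-p_{t-1}|\le C(1+\rho_n)$.*
4. *For $t\ge1$, we have $D=p(\rho+|\Sigma-\rho|)$ and $\Sigma=\phi(D,\rho)$, where $\phi$ is the Lipschitz function*
$$\phi(D,\rho)=\begin{cases}\sqrt{2\rho^2-D^2},&|D|\le\rho,\\2\rho-|D|,&|D|\ge\rho.\end{cases}$$

*Proof.* The first step gives $\rho_1\ge1/2$. Let $\rho'$ be the value after a step. The increment is orthogonal to $R^+$, so $\rho'^2\le\rho^2+\xi^2$. Normalizing $R^+$ after a bounded increment gives $|\Delta p|\le C/\rho'$. After the first step there are three cases.

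- *From mixed to mixed.* Here $\Delta\rho^2=\xi^2(\sigma(+)^2+\sigma(-)^2)\ge1/2$. Hence $|\Delta p|\le C\Delta\rho$.
- *From mixed to pure.* Let $x,y>0$ be the regrets, with probabilities $\sigma_x,\sigma_y$, and suppose $y$ becomes nonpositive. Then $\rho'=x+|\xi|\sigma_y$ and $y^2\le|\xi|\sigma_xy=|\xi|x\sigma_y$. So $\Delta\rho^2\ge\sigma_y\rho'$, and $|\Delta p|=2\sigma_y\le4\Delta\rho$.
- *From pure.* The positive regret is at least $1/2$ and does not change, while the other ends at most $2/\varepsilon$. So $\rho$ does not decrease, and the new $p$ is at distance at least $c|\Delta p|$ from both $1$ and $-1$. Steps of the first two kinds must cover this distance before the strategy is next pure.

These cases prove claims 1–3. For claim 4, if both regrets are nonnegative, then $|D|\le\rho\le\Sigma$, $D=p\Sigma$ and $\Sigma^2+D^2=2\rho^2$. Otherwise $|D|>\rho$, $p=\operatorname{sign}D$ and $\Sigma=2\rho-|D|$. ∎

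**Proof of Theorem 4.** Put
$$B_T=\sum_{t\le T}b_t,\qquad M_T=\sum_{t\le T}(b_t-q_{t-1}),\qquad N_T=\sum_{t\le T}(\xi_t-2b_t).$$
Then $T^2\tilde r_T^2=\mathbb EB_T^2$ and $T^2\bar r_T^2=\mathbb E(B_T-M_T)^2$. Given the past and $b_t$, the mean of $\xi_t$ is $2b_t$, so the martingales $M$ and $N$ are orthogonal. Since $2B_T=D_{1,T}-N_T$,
$$T^2(\bar r_T^2-\tilde r_T^2)=\mathbb EM_T^2-\mathbb E[D_{1,T}M_T].\tag{9}$$

*Step 1: sizes.* Let $W=\Sigma_1+\Sigma_2$. Its increment is $-p_{t-1}\xi_t-q_{t-1}\zeta_t$, which is a bounded martingale difference plus $2q_{t-1}(p_t-p_{t-1})$. By Lemma 2, up to time $n$ the vector $z=(\rho_1,\rho_2,W)$ is therefore the sum of a martingale with bounded increments and a process whose total variation is surely at most $C\sqrt n$.

Each table satisfies $\Sigma+|D|\le2\rho$, so $|D_1|+|D_2|\le2\rho_1+2\rho_2-W$. By Burkholder's inequality,
$$K_n=\max_{t\le n}\big(|D_{1,t}|+|D_{2,t}|+\|z_t\|+|M_t|\big)\quad\text{satisfies}\quad\mathbb EK_n^4\le Cn^2.\tag{10}$$
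In particular, $\mathbb EB_T^2\le CT$.

*Step 2: the cross term.* Claim 4 of Lemma 2 gives
$$D_{1,t}=p_t\,g(D_{2,t},z_t),\qquad g(D,z)=\rho_1+|W-\phi(D,\rho_2)-\rho_1|.$$
The function $g$ is Lipschitz and vanishes at the origin.

Divide $(0,n]$ into blocks $(u,u+\ell]$ with $\ell=\lceil n^{2/3}\rceil$, shortening the last if needed. In a block, set $G(D)=\int_0^Dg(w,z_u)\,dw$. The increment of $D_2$ is $\zeta_t$, so
$$G(D_{2,t})-G(D_{2,t-1})=(\zeta_t+2p_t)\,g(D_{2,t-1},z_u)-2D_{1,t}+O(1+\|z_t-z_u\|).$$
Sum this over the block. By (10), both the telescoped left side and the martingale term have $L^2$ norm $O(n)$. The martingale part of $z$ contributes $O(\ell^{3/2})=O(n)$ in $L^2$. The other part of $z$ contributes at most $C\ell v_u$, where $v_u$ is its variation in the block and $\sum_uv_u\le C\sqrt n$.

Multiply by $M_u$ and add over the $O(n^{1/3})$ blocks:
$$\mathbb E\Big|\sum_uM_u\sum_{t\text{ in block }u}D_{1,t}\Big|\le C\big(n^{1/3}n^{3/2}+\ell n\big).$$
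Replacing $M_u$ by $M_t$ costs at most $Cn\sqrt n\sqrt\ell$, by Cauchy–Schwarz. Hence
$$\sum_{T\le n}\mathbb E[D_{1,T}M_T]=O(n^{11/6}).\tag{11}$$

*Step 3: the variance is linear.* By (10), choose $C_0$ with $\mathbb P(K_n\le C_0\sqrt n)\ge3/4$. Take $\Omega(\sqrt n)$ consecutive windows of length $k=\lceil4C_0\sqrt n\rceil$ inside $(0,n]$. By Azuma's inequality, with probability tending to one, every window has $|\sum(\xi_t-2q_{t-1})|<k/2$. For large $n$, both events hold with probability at least $1/2$. Assume that they do.

In each window, $|\sum\xi_t|\le2K_n\le k/2$, so the mean of $q$ over the window lies in $(-1/2,1/2)$. The window therefore contains either a time with $|q|\le1/2$ or a step with $|\Delta q|>1$. Such a step requires $\rho_2\le C$, so by claim 3 of Lemma 2 there are only $O(1)$ of them.

Call a time *good* if $|q|\le3/4$, and let $m_j$ count the good times before window $j$. By claim 2, $\rho_2\ge c\sqrt{m_j}$ from that window on. By claim 1, a time in it with $|q|\le1/2$ starts a run of at least $c\sqrt{1+m_j}$ good times. Decreasing $c$ if necessary, this length is at most $k$. For all but $O(1)$ windows, we obtain
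$$m_{j+2}\ge m_j+c\sqrt{1+m_j}.$$
Each such inequality raises $\sqrt{1+m_j}$ by a constant, so there are at least $cn$ good times. Consequently, for large $n$,
$$\mathbb EM_n^2=\sum_{t\le n}\mathbb E(1-q_{t-1}^2)\ge cn.$$

Summing (9) and using (11) now gives $\sum_{T\le n}T^2(\bar r_T^2-\tilde r_T^2)\ge cn^2$ for large $n$. Step 1 gives $\sum_{T\le n}T^2\tilde r_T^2\le Cn^2$, and the theorem follows. ∎
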